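\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Minimax Quickest Detection of Deception Attacks with Open-Loop Physical Watermarking: The Second-Order Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we jointly design a physical watermark and a sequential detector for a multi-input multi-output linear quadratic Gaussian (LQG) system with a stable controller. The attacker eavesdrops until an unknown time. It then replaces the measurements by arbitrary data, without seeing the new inputs or outputs. The watermark is open loop, that is, independent of the plant noise and of the attack, and it may raise the control cost by at most $J$. For a false alarm rate $\ee^{-h}$, we show that the minimax detection delay in Lorden's sense is
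\[
h/I^*+\alpha\,(\kappa h/I^*)^{1/3}+o(h^{1/3}),\qquad h\to\infty .
\]
Here $2I^*/J$ is the squared $H_\infty$ norm of an explicit transfer function, $\kappa$ is the curvature at its peak, and $-\alpha=-2.3381\ldots$ is the first zero of the Airy function. The lower bound on the second term assumes that the watermark moments grow more slowly than every power of $h$; the leading term does not need this. The optimum is attained by a non-Gaussian watermark whose response is random but has an almost deterministic energy. Against the Gauss--Markov attacks of Naha, Teixeira, Ahl\'en and Dey, the same scheme needs no attack parameters, and its leading delay constant is strictly below that of their optimized test whenever the gain of the transfer function is not constant in frequency.
\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{etworked} control systems act on measurements that arrive over communication links. An adversary who takes over such a link can show the controller plausible data while the plant drifts away from its operating point. The damage grows with the time for which this deception goes unnoticed.

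Physical watermarking counters the attack by adding a secret signal to the control input and looking for its response in the data. The signal degrades the control performance. We ask how short the detection delay can be for a given loss in performance, when the defender chooses the law of the watermark and the test, and the attacker then chooses the false data.

\subsection{Related Work}
Independent and identically distributed (iid) Gaussian watermarks were proposed against replay attacks in \cite{Mo2009}. Asymptotic guarantees against general sensor attacks are given in \cite{SK2017}, a one-step design game is studied in \cite{Hosseini2016}, and online design for unknown plants in \cite{Liu2020}. In \cite{Mo2015}, a relaxed Kullback--Leibler divergence (KLD) is optimized over stationary Gaussian watermarks. The solution is built around a single frequency, and the spectral radius of its generator is bounded to keep it hard to predict. We take from \cite{Mo2015} the idea that frequency concentration competes with unpredictability. There, the balance between the two is left as a design parameter.

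The closest work is by Naha, Teixeira, Ahl\'en and Dey \cite{Naha2021}, who extend the scalar study \cite{Salimi2019}. They consider an iid Gaussian watermark and a Gauss--Markov attack with known parameters. They derive the cumulative sum (CUSUM) test and the KLD that governs its first-order delay, and optimize the watermark covariance for single-output plants. They close by proposing a dynamic game between designer and attacker as an open direction. Their later papers treat replay attacks \cite{Naha2023} and a Bayesian problem with a known attack model, in which the data switch the watermark on and off \cite{Naha2022}.

We use Lorden's delay criterion \cite{Lorden1971}, and the change-of-measure argument and window-limited tests of Lai \cite{Lai1998}. Change detection with an uncertain post-change law is studied for independent data in \cite{UVM2011}, and with controlled sensing in \cite{VFM2023}. For a memoryless channel and a fixed sample size, the error exponent against an arbitrary output independent of the input is the umlaut information \cite{Girardi2025}. In our problem the channel and the watermark have memory, which the attacker can exploit.

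\subsection{Motivations and Contributions}
The guarantee of \cite{Naha2021} concerns one known attack law and one family of watermarks, and it is of first order. We remove these three restrictions for the same plant model, keeping its assumption of a stable controller. Our contributions are as follows.

(i) We construct a watermark and a test whose delay is at most $h/I^*+\alpha(\kappa h/I^*)^{1/3}+o(h^{1/3})$ against every replacement attack that does not see the new inputs or outputs. The attacker may know the entire past watermark.

(ii) We prove a matching lower bound over all tests and all open-loop watermarks, with a moment condition for the second term. The condition covers Gaussian watermarks of bounded variance and all uniformly bounded watermarks. To our knowledge, neither the order nor the constant of the second term was known.

(iii) Against the attacks of \cite{Naha2021}, our scheme replaces their optimal watermark contribution to the KLD, which is a frequency average, by the peak value $I^*$. The ratio of the two can be arbitrarily large.

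The lower bounds concern Lorden's criterion. They do not cover data-triggered watermarks such as those of \cite{Naha2022}.

\subsection{Paper Organization}
Section~\ref{sec:model} gives the system and attack models. Section~\ref{sec:defence} defines the design problem and the proposed defence. Section~\ref{sec:main} states the results, Section~\ref{sec:num} evaluates them for an example, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\subsection{Notations}
Table~\ref{tab:not} lists our conventions. All asymptotics are for $h\to\infty$ with the plant and $J$ fixed. The letter $C$ denotes constants, and symbols introduced in an appendix are local to it.

\begin{table}[h]
\centering
\caption{Notations}\label{tab:not}
\begin{tabular}{l|l}
\hline\hline
Symbol & Description\\ \hline
$|\cdot|$ & Euclidean norm of a vector\\
$\|\cdot\|$, $\ip{\cdot}{\cdot}$ & Norm and inner product of square-summable sequences\\
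$x_+$, $x_-$ & $\max(x,0)$ and $\max(-x,0)$\\
$P_\infty$, $P_\nu$ & Laws without an attack and with an attack from time $\nu$\\
$\tO(x)$ & At most $Cx\log^C h$ in absolute value\\
Negligible & $O(h^{-q})$ for every $q$\\
w.o.p. & Outside an event of negligible probability\\
\hline\hline
\end{tabular}
\end{table}

\section{System and Attack Model}\label{sec:model}
\subsection{System Model during Normal Operations}
For $k\ge0$, the plant is
\begin{equation}
{\bf x}_{k+1}={\bf A}{\bf x}_k+{\bf B}{\bf u}_k+{\bf w}_k,\qquad {\bf y}_k={\bf C}{\bf x}_k+{\bf v}_k,
\end{equation}
with ${\bf x}_k\in\mathbb R^n$, ${\bf u}_k\in\mathbb R^p$ and ${\bf y}_k\in\mathbb R^m$. It is stabilizable and detectable. The noises are independent iid zero-mean Gaussian sequences with covariances ${\bf Q}\ge0$ and ${\bf R}>0$. The LQG cost is the long-run mean of ${\bf x}_k^T{\bf W}{\bf x}_k+{\bf u}_k^T{\bf U}{\bf u}_k$, with ${\bf W},{\bf U}>0$. Let ${\bf P}$ and ${\bf S}$ be the steady-state solutions of the filter and control Riccati equations, and put
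\[
{\bf\Sigma}={\bf CPC}^T+{\bf R},\quad {\bf K}={\bf PC}^T{\bf\Sigma}^{-1},\quad
{\bf H}={\bf B}^T{\bf SB}+{\bf U},\quad {\bf L}=-{\bf H}^{-1}{\bf B}^T{\bf SA}.
\]
With received data $\bar{\bf y}_k$ and watermark ${\bf e}_k$, the controller is
\begin{align}
\gamma_k&=\bar{\bf y}_k-{\bf C}\hat{\bf x}_k,\qquad {\bf u}_k={\bf L}(\hat{\bf x}_k+{\bf K}\gamma_k)+{\bf e}_k,\\
\hat{\bf x}_{k+1}&=\cA\hat{\bf x}_k+({\bf A}+{\bf BL}){\bf K}\bar{\bf y}_k+{\bf B}{\bf e}_k,\qquad
\cA=({\bf A}+{\bf BL})({\bf I}-{\bf KC}).\label{eq:ctrl}
\end{align}
The filter starts in steady state: $\hat{\bf x}_0=0$, and ${\bf x}_0\sim\mathcal N(0,{\bf P})$ is independent of the noises. We assume that the controller is stable, meaning that $\cA$ has spectral radius less than one. This is the assumption of \cite{Naha2021}, where the two factors of $\cA$ appear in the other order.

\subsection{Attack Strategy}
An \emph{attack at time $\nu$} sets $\bar{\bf y}_k={\bf y}_k$ for $k<\nu$ and $\bar{\bf y}_k={\bf z}_k$ for $k\ge\nu$. The sequence ${\bf z}$ may be any measurable function of
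\begin{enumerate}
\item the past watermark ${\bf e}_0,\dots,{\bf e}_{\nu-1}$;
\item the initial state and all the plant noise;
\item private randomness of the attacker.
\end{enumerate}
The attacker knows the model and the design of the defence. It does not see ${\bf e}_k$ for $k\ge\nu$, or the response of the plant to these values. Some such restriction is necessary, since an attacker who relays the true outputs cannot be detected.

The class contains replays of data recorded before $\nu$. It also contains the attack of \cite{Naha2021}, in which ${\bf z}$ is the stationary solution of
\begin{equation}\label{eq:ar}
{\bf z}_k={\bf A}_a{\bf z}_{k-1}+{\bf w}_{a,k-1},\qquad {\bf w}_{a,k}\sim\mathcal N(0,{\bf Q}_a)\ \text{iid},
\end{equation}
independent of everything else, with ${\bf A}_a$ stable and ${\bf Q}_a>0$.

\section{Defence Mechanism and Delay in Detection}\label{sec:defence}
\subsection{Physical Watermarking}
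The defender holds a secret random key, independent of the initial state, the noises and the attacker's randomness. An \emph{open-loop watermark} is any process $({\bf e}_k)$ determined by the key with $\sup_kE|{\bf e}_k|^2<\infty$. It need not be Gaussian or stationary. Put $\varepsilon_k={\bf H}^{1/2}{\bf e}_k$.

By the usual completion of squares, the LQG cost is a constant plus the long-run mean of $|{\bf H}^{1/2}({\bf u}_k-{\bf L}{\bf x}_k)|^2$. Without an attack, the estimation error has mean zero and is independent of the key. Hence the watermark raises the cost by
\begin{equation}
\Delta LQG=\limsup_{N\to\infty}\frac1N\sum_{k<N}E|\varepsilon_k|^2 .
\end{equation}

Let $\hat{\bf x}^y_k$ solve \eqref{eq:ctrl} without the term ${\bf B}{\bf e}_k$. With $\varepsilon_k=0$ for $k<0$, define
\begin{equation}
r_k={\bf\Sigma}^{-1/2}(\bar{\bf y}_k-{\bf C}\hat{\bf x}^y_k),\qquad
s_k=\sum_{j\ge1}{\bf G}_j\varepsilon_{k-j},\qquad
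{\bf G}_j={\bf\Sigma}^{-1/2}{\bf C}\cA^{j-1}{\bf B}{\bf H}^{-1/2}.
\end{equation}
The whitened innovation is $\bar\gamma_k={\bf\Sigma}^{-1/2}\gamma_k=r_k-s_k$. Under $P_\infty$ it is iid $\mathcal N(0,{\bf I})$ and independent of the key. The map from $\bar{\bf y}$ to $r$ is a causal bijection that does not involve the watermark. Choosing the false data is therefore the same as choosing $r_k$ for $k\ge\nu$.

Let ${\bf G}(\omega)=\sum_j{\bf G}_j\ee^{-\ii\omega j}$, which we assume is not identically zero. Let $\lambda(\omega)$ be the largest eigenvalue of ${\bf G}(\omega)^*{\bf G}(\omega)$, let $\lambda^*$ be its maximum, and let $\Omega$ be the set of maximizers modulo $2\pi$. By Rellich's theorem, an analytic Hermitian matrix function of a real variable has locally analytic eigenvalues and orthonormal eigenvectors \cite[Sec.~II.6]{Kato}. Thus, at each $\omega_0\in\Omega$,
\begin{equation}
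\lambda(\omega_0+\theta)=\lambda^*\big(1-\kappa(\omega_0)\theta^2+O(|\theta|^3)\big),\qquad \kappa(\omega_0)\ge0 .
\end{equation}
Put $\kappa=\min_\Omega\kappa(\omega_0)$. If $\Omega$ is infinite, then $\kappa(\omega_0)=0$ at an accumulation point, so the minimum is always attained.

\subsection{Detection Delay}
A \emph{defence} is an open-loop watermark together with a rule that decides at each time $t$, from the key and $\bar{\bf y}_0,\dots,\bar{\bf y}_t$, whether to raise an alarm. Monitoring continues after a false alarm, as with a restarted CUSUM test. Given $J>0$ and $h$, the defence is \emph{admissible} if
\begin{equation}\label{eq:adm}
\Delta LQG\le J,\qquad \limsup_{N\to\infty}\frac1N\sum_{t<N}P_\infty(\text{alarm at }t)\le\ee^{-h}.
\end{equation}
Thus $h$ is the logarithm of the required average run length between false alarms.

Let $T_\nu$ be the first alarm at or after $\nu$, and let $\cF_k=\sigma({\bf e}_j,\bar{\bf y}_j:j\le k)$. The \emph{worst-case delay} is
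\begin{equation}\label{eq:D}
D=\sup_\nu\ \sup_{\text{attacks at }\nu}\ \operatorname{ess\,sup}E_\nu[T_\nu-\nu\mid\cF_{\nu-1}].
\end{equation}
A family of defences indexed by $h$ is \emph{tame} if $\sup_kE|{\bf e}_k|^q\le h^{o(1)}$ for every fixed $q\ge1$.

\subsection{Proposed Watermark and Sequential Test}\label{sec:scheme}
Let $\mathrm{Ai}$ be the Airy function and $-\alpha$ its largest zero. Put
\[
I^*=\tfrac12\lambda^*J,\qquad \tau_0=\frac h{I^*},\qquad
b=\begin{cases}(\kappa\tau_0)^{1/3},&\kappa>0,\\ \tau_0^{1/3}/\log h,&\kappa=0,\end{cases}
\qquad \ell=\lceil b\log h\rceil+n+1 .
\]
The watermark is a train of overlapping copies of a pulse $\phi=(\phi_j)_{j\ge0}$, supplied by Lemma~\ref{lem:pulse} below. The pulse is essentially a sinusoid at a peak frequency with envelope $\mathrm{Ai}(j/b-\alpha)$. Its response $\psi={\bf G}*\phi$ is supported in $\{1,\dots,\ell\}$. We write $\psi^{(i)}_k=\psi_{k-i}$.

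\emph{Pulse amplitudes.} Let $M=(\lceil\log^2h\rceil+2)\ell$. Given $\xi_0,\dots,\xi_{k-1}$, compute
\[
c_k=\frac1{\|\psi\|^2}\Big\langle\sum_{i<k}\xi_i\psi^{(i)},\psi^{(k)}\Big\rangle,\qquad
\tilde c_k=c_k\mathbf 1\{c_k^2\le M\},
\]
and draw
\begin{equation}\label{eq:xi}
\xi_k=-\tilde c_k\pm\sqrt{1+\tilde c_k^2}\quad\text{with probabilities}\quad
\frac12\Big(1\pm\frac{\tilde c_k}{\sqrt{1+\tilde c_k^2}}\Big).
\end{equation}
Given the past, $\xi_k$ has mean zero and variance one. Moreover,
\begin{equation}\label{eq:struct}
\xi_k^2+2\tilde c_k\xi_k=1,\qquad |\xi_k|\le2\sqrt M+1 .
\end{equation}
So, when $c_k^2\le M$, both outcomes add exactly $\|\psi\|^2$ to the energy of $\sum_i\xi_i\psi^{(i)}$. The identity in \eqref{eq:struct} is a discrete structure equation in the sense of \'Emery \cite{Emery1989}.

\emph{Watermark.} Divide time into frames of length $\lceil h^{0.8}\rceil$. On each frame let $g_k=1+h^{-1/2}X$, where the variables $X$ are uniform on $[-1,1]$, independent across frames and independent of $\xi$. The watermark is
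\begin{equation}
{\bf e}_k={\bf H}^{-1/2}\sum_{i\le k}g_i\xi_i\phi_{k-i}.
\end{equation}

\emph{Test.} At time $t$, consider each candidate $\nu\ge0$ with $1\le t-\nu\le2\tau_0$. On the times $\nu<k\le t$, form
\[
\zeta_k=\sum_{i=\nu}^{k-1}g_i\xi_i\psi_{k-i},\qquad a_k=\bar\gamma_k+\zeta_k .
\]
For $\nu\le i<t$, let $u^{(i)}$ be the restriction of $\psi^{(i)}$ to these times, normalized to unit norm, or zero if the restriction vanishes. Define
\begin{equation}\label{eq:stat}
\Lambda_{\nu,t}=\tfrac12\|\zeta\|^2-\ip{\zeta}{a},\qquad
\Gamma_{\nu,t}=\max_{0\le j<\ell}\ \sum_{\substack{\nu\le i<t\\ i\equiv j\ (\mathrm{mod}\ \ell)}}\Big(\tfrac14\ip{u^{(i)}}{a}^2-\log h\Big)_+ .
\end{equation}
The first statistic is a log-likelihood ratio for the absence of the new response. The second reacts to false data that resemble the pulses.

Finally, fix a dense sequence of pairs $\vartheta=({\bf A}',{\bf Q}')$ of $m\times m$ matrices with ${\bf Q}'>0$. For the first $\lfloor h\rfloor$ pairs, compute the log-likelihood ratio of \cite{Naha2021},
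\begin{equation}\label{eq:statar}
\Lambda^\vartheta_{\nu,t}=\frac12\sum_{k=\nu+1}^t\Big(|\bar\gamma_k|^2-|{\bf Q}'^{-1/2}(\bar{\bf y}_k-{\bf A}'\bar{\bf y}_{k-1})|^2-\log\frac{\det{\bf Q}'}{\det{\bf\Sigma}}\Big).
\end{equation}
An alarm is raised at $t$ if, for some candidate $\nu$,
\begin{equation}\label{eq:test}
\max\Big\{\Lambda_{\nu,t}+\Gamma_{\nu,t},\ \max_\vartheta\Lambda^\vartheta_{\nu,t}\Big\}\ge h+3\log h .
\end{equation}
The statistics \eqref{eq:statar} are needed only for Theorem~\ref{th:ar}.

\section{Main Results}\label{sec:main}
Throughout this section, the controller is stable and ${\bf G}\not\equiv0$. We first treat general attacks and then the model \eqref{eq:ar}.

\subsection{Minimax Delay under General Attacks}
\begin{lemma}\label{lem:pulse}
For large $h$ there is a real, finitely supported pulse $(\phi_j)_{j\ge0}$ with $\|\phi\|^2=J/(1+1/h)$ and $\max_j|\phi_j|=\tO(b^{-1/2})$, whose response $\psi$ is supported in $\{1,\dots,\ell\}$. Its information rate $I=\frac12\|\psi\|^2$ and mean lag $\mu=\sum_jj|\psi_j|^2/\|\psi\|^2$ satisfy
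\begin{equation}\label{eq:pulse}
I=I^*-O(b/h),\qquad h/I+\mu\le\tau_0+(\alpha+o(1))b .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pulse}.
\end{proof}

\begin{theorem}\label{th:upper}
For all large $h$, the defence of Section~\ref{sec:scheme} is admissible and has $E_\infty T_0\ge\ee^h$. The family is tame, and
\begin{equation}\label{eq:upper}
D\le\frac h{I^*}+\alpha\Big(\frac{\kappa h}{I^*}\Big)^{1/3}+o(h^{1/3}).
\end{equation}
The same bound holds, uniformly over attacks, for the delay $\sup_\nu E_\nu[T_0-\nu\mid T_0>\nu]$ used in \cite{Naha2021}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The converse rests on an uncertainty inequality: a response cannot both have nearly maximal gain and arrive early.

\begin{lemma}\label{lem:unc}
Let $\kappa>0$. Put $V(j)=\min(j,\ell)$ for $j\ge1$ and $V(j)=\ell$ for $j\le0$. Uniformly over all square-summable inputs $(\phi_j)_{j\in\mathbb Z}$, with $\psi={\bf G}*\phi$,
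\begin{equation}\label{eq:unc}
\tau_0\big(\lambda^*\|\phi\|^2-\|\psi\|^2\big)+\sum_jV(j)|\psi_j|^2\ge(\alpha-o(1))\,b\,\|\psi\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:unc}.
\end{proof}

\begin{theorem}\label{th:lower}
(i) Every admissible defence has $D\ge h/I^*-O(\log h)$.

(ii) Every tame family of admissible defences has
\begin{equation}
D\ge\frac h{I^*}+\alpha\Big(\frac{\kappa h}{I^*}\Big)^{1/3}-o(h^{1/3}).
\end{equation}

(iii) Every admissible defence with a zero-mean iid watermark has $D\ge h/I_{\rm iid}-O(\log h)$, where
\[
I_{\rm iid}=\tfrac12J\,\lambda_{\max}\Big(\sum_j{\bf G}_j^T{\bf G}_j\Big).
\]
These bounds hold even if the false data may depend only on the measurements before $\nu$ and on private randomness.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
Theorems~\ref{th:upper} and \ref{th:lower} determine the value of the game over tame defences up to $o(h^{1/3})$. To this accuracy, leaking the whole past watermark gives the attacker nothing beyond what the sensors already reveal.
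\end{remark}

\begin{remark}
The exponent $1/3$ has a simple interpretation. A pulse of duration $d$ loses a fraction of order $\kappa/d^2$ of the peak gain, which costs about $\kappa\tau_0/d^2$ samples. It also lets the attacker imitate the pulses in progress for about $d$ samples. The two losses balance when $d^3$ is of order $\kappa\tau_0$.
\end{remark}

\subsection{Gauss--Markov Attacks with Unknown Parameters}
For the attack \eqref{eq:ar}, let $r^z$ be the stationary version of $r$ driven by ${\bf z}$, and put
\[
I_0=\frac12\Big(E|r_k^z|^2-m-\log\frac{\det{\bf Q}_a}{\det{\bf\Sigma}}\Big).
\]
Since $E|r_k^z|^2\ge\operatorname{tr}({\bf\Sigma}^{-1}{\bf Q}_a)$, we have $I_0\ge0$.

\begin{theorem}\label{th:ar}
Fix a stable ${\bf A}_a$ and ${\bf Q}_a>0$. Under the attack \eqref{eq:ar}, the defence of Section~\ref{sec:scheme}, which does not depend on these matrices, satisfies
\[
\sup_\nu\ \operatorname{ess\,sup}E_\nu[T_\nu-\nu\mid\cF_{\nu-1}]\le\frac{(1+o(1))\,h}{I_0+I^*}.
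\]
The same bound holds for $\sup_\nu E_\nu[T_0-\nu\mid T_0>\nu]$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ar}.
\end{proof}

\begin{remark}
In our notation, the expected KLD of \cite[Theorem~2]{Naha2021} is $I_0+\frac12E|s_k|^2$ in steady state. Its maximum over iid Gaussian watermarks of cost at most $J$ is $I_0+I_{\rm iid}$, so the best delay in \cite{Naha2021} is asymptotic to $h/(I_0+I_{\rm iid})$. By Parseval's identity,
\[
I_{\rm iid}\le\frac J{4\pi}\int_{-\pi}^{\pi}\lambda(\omega)\,d\omega\le I^* .
\]
The last inequality is strict whenever $\lambda(\omega)$ is not constant.
\end{remark}

\section{Numerical Example}\label{sec:num}
Take a scalar plant with ${\bf A}={\bf B}={\bf C}={\bf Q}={\bf W}=1$ and ${\bf R}={\bf U}=90$. Then ${\bf P}={\bf S}=10$, ${\bf K}=-{\bf L}=0.1$ and $\cA=0.81$. Hence ${\bf G}_j=0.81^{j-1}/100$, $\lambda^*=1/361$ and $\kappa=8100/361$.

For $J=1$, every zero-mean iid watermark has $D\ge6878\,h-O(\log h)$. The minimax delay over tame defences is
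\[
722\,h+\alpha(16200\,h)^{1/3}+o(h^{1/3}),\qquad \alpha\cdot16200^{1/3}\approx59.2 .
\]
The leading constant improves by the factor $(1+\cA)/(1-\cA)\approx9.5$, which tends to infinity as ${\bf R}={\bf U}\to\infty$. These figures evaluate the asymptotic formulas. They are not guarantees for a given finite $h$.

\section{Conclusion}\label{sec:concl}
We have studied quickest detection of deception attacks as a game between an open-loop watermark designer and an attacker who eavesdrops before replacing the measurements. For a stable controller, the peak gain of ${\bf G}$ sets the leading term of the minimax delay. For tame watermarks, the curvature at the peak sets the second term through the first Airy zero. One defence attains both terms without a model of the false data. It remains open whether the second constant changes without the moment condition, and our lower bounds leave data-triggered watermarks aside.

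\appendices

\section{Proof of Lemma~\ref{lem:pulse}}\label{app:pulse}
The function $f(x)=\mathrm{Ai}(x-\alpha)$ is positive on $(0,\infty)$, vanishes at $0$, and solves $-f''+xf=\alpha f$. It is therefore the ground state of this Dirichlet problem:
\begin{equation}\label{eq:airy}
\int_0^\infty(u'^2+xu^2)\,dx\ge\alpha\int_0^\infty u^2\,dx\qquad\text{for }u\in H_0^1(0,\infty),
\end{equation}
with equality for $u=f$. Also, $f$ and its derivatives are $O(\ee^{-x^{3/2}/2})$. Let $f_j=f(j/b)$ for $0\le j\le b\log h$, and $f_j=0$ otherwise. The truncation is negligible. With $\nabla$ the difference operator and integrals over $(0,\infty)$,
\[
\sum f_j^2\sim b\!\int\! f^2,\quad \sum jf_j^2\sim b^2\!\int\! xf^2,\quad
\sum(\nabla f_j)^2\sim b^{-1}\!\int\! f'^2,\quad \sum(\nabla^2f_j)^2=O(b^{-2}).
\]

Choose $\omega_0\in\Omega$ with $\kappa(\omega_0)=\kappa$, and write $\theta=\omega-\omega_0$. Let $v(\omega)$ be an analytic unit eigenvector of ${\bf G}^*{\bf G}$ with eigenvalue $\lambda^*(1-\kappa\theta^2+O(|\theta|^3))$. Since $\cA$ is stable, $\det({\bf I}-\ee^{-\ii\omega}\cA)$ does not vanish. We can therefore choose $v_0,v_1\in\mathbb C^p$ such that
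\[
\tilde v(\omega):=\det({\bf I}-\ee^{-\ii\omega}\cA)\,(v_0+v_1\ee^{-\ii\omega})=v(\omega)+O(\theta^2).
\]
By Cramer's rule, ${\bf G}\tilde v$ is a polynomial in $\ee^{-\ii\omega}$ with powers between $1$ and $n+1$. Since $(\lambda^*{\bf I}-{\bf G}^*{\bf G})v=O(\theta^2)$, for all $\omega$,
\begin{equation}\label{eq:symbol}
\lambda^*|\tilde v|^2-|{\bf G}\tilde v|^2\le\lambda^*\kappa|1-\ee^{-\ii\theta}|^2+C|1-\ee^{-\ii\theta}|^3 .
\end{equation}

Let $\phi^c$ be the output of the filter $\tilde v$ with input $\ee^{\ii\omega_0j}f_j$, and let $\psi^c={\bf G}*\phi^c$. Then $\psi^c$ is supported in $\{1,\dots,\ell\}$. Both filters have a fixed length, so $|\phi_j^c|=f_j+O(1/b)$ and $|\psi_j^c|=\sqrt{\lambda^*}f_j+O(1/b)$. Consider the nonnegative quadratic form
\[
\mathcal Q(\phi)=\tau_0(\lambda^*\|\phi\|^2-\|\psi\|^2)+\sum_jj|\psi_j|^2 .
\]
Apply Parseval's identity to \eqref{eq:symbol}. By Cauchy--Schwarz, the cubic term contributes $O(\tau_0b^{-3/2})=o(b^2)$ to $\mathcal Q(\phi^c)$. As $\kappa\tau_0\le b^3$, we obtain
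\[
\mathcal Q(\phi^c)\le\lambda^*b^2\Big(\int(f'^2+xf^2)+o(1)\Big)=(\alpha+o(1))\,b\lambda^*\|\phi^c\|^2 .
\]

Both $\mathcal Q$ and $\|\cdot\|^2$ are additive over real and imaginary parts. Among the parts that carry at least a fraction $1/\log h$ of $\|\phi^c\|^2$, take the one with the smaller ratio $\mathcal Q/\|\cdot\|^2$. Its ratio exceeds that of $\phi^c$ by at most the factor $(1-1/\log h)^{-1}$. Rescale it to get $\phi$ with $\|\phi\|^2=J/(1+1/h)$. Then $\max_j|\phi_j|=\tO(b^{-1/2})$ and $\mathcal Q(\phi)\le(\alpha+o(1))b\lambda^*J$. This gives $I=I^*-O(b/h)$, and
\[
h/I+\mu=\tau_0+\frac{\mathcal Q(\phi)+O(1)}{\|\psi\|^2}\le\tau_0+(\alpha+o(1))b .
\]

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}
We use the following consequence of Freedman's inequality \cite{Freedman1975}. If real martingale differences $d_i$ are bounded by $d$ and their conditional variances sum to at most $v$, then
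\begin{equation}\label{eq:freed}
P\Big(\Big|\sum_id_i\Big|>y(\sqrt v+d)\Big)\le2\ee^{-y/2},\qquad y\ge1 .
\end{equation}
For $y=\log^2h$ this probability is negligible.

\emph{Step 1: Cost and false alarms.}
The variables $g_i\xi_i$ are orthogonal, so $E|\varepsilon_k|^2\le(1+1/h)\|\phi\|^2=J$. Each term $g_i\xi_i\phi_{k-i}$ is $\tO(1)$ by \eqref{eq:struct} and Lemma~\ref{lem:pulse}. Hence \eqref{eq:freed}, applied conditionally on the gains, shows that the family is tame.

Under $P_\infty$ and given the key, $a\sim\mathcal N(\zeta,{\bf I})$, and $\ee^{\Lambda_{\nu,t}}$ is the density of $\mathcal N(0,{\bf I})$ with respect to this law. The vectors $u^{(i)}$ in one residue class have disjoint supports. For a standard normal $Z$, we have $E\exp((Z^2/4-\log h)_+)\le1+\sqrt2/h$. Therefore
\[
E_\infty\ee^{\Lambda_{\nu,t}+\Gamma_{\nu,t}}\le\ell\,(1+\sqrt2/h)^{2\tau_0/\ell+1}\le2\ell .
\]
Also $E_\infty\exp(\Lambda^\vartheta_{\nu,t})=1$, as this is a product of conditional density ratios. By Markov's inequality, an alarm at any given time has probability at most $2\tau_0(2\ell+h)h^{-3}\ee^{-h}\le\ee^{-h}/4$. This proves \eqref{eq:adm}. It also gives $P_\infty(T_0<k)\le k\ee^{-h}/4$, and hence $E_\infty T_0\ge\ee^h$.

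\emph{Step 2: Conditioning.}
Let $\mathcal G_\nu\supset\cF_{\nu-1}$ be generated by $(\xi_i,g_i)_{i<\nu}$, the initial state, all the noises and the attacker's randomness. Suppose that the attack begins at or before $\nu$, and condition on $\mathcal G_\nu$. For the candidate $\nu$, the sequence
\[
a_k=r_k-\sum_{i<\nu}g_i\xi_i\psi_{k-i}
\]
is then deterministic, and so is $\Gamma_{\nu,t}$. All estimates below are uniform in $\nu$, the attack and the conditioning.

Shift time so that $\nu=0$. Sums over $i$ start at $0$ from now on. Write $\Lambda_\tau$ and $\Gamma_\tau$ for the statistics of this candidate at time $\tau\le2\tau_0$, and $T$ for the delay.

\emph{Step 3: The energy of the response.}
Put $\zeta_k^0=\sum_{i<k}\xi_i\psi_{k-i}$ and
\[
\cE_\tau=\frac12\sum_{k\le\tau}|\zeta_k^0|^2,\qquad
\cE_\tau^+=\frac12\Big\|\sum_{i<\tau}\xi_i\psi^{(i)}\Big\|^2,
\]
where the last norm is over all times. By \eqref{eq:freed}, w.o.p.
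\begin{equation}\label{eq:samples}
\Big|\sum_{i\in\mathcal J}\xi_i\psi_{k-i}\Big|=\tO(1)\qquad\text{for all $k$ and all intervals }\mathcal J\subset[0,2\tau_0].
\end{equation}
We claim that w.o.p.
\begin{equation}\label{eq:energy}
\cE_\tau=I\tau+\tO(b)\quad\text{and}\quad\cE^+_\tau=I\tau+\tO(b)\qquad\text{for all }\tau\le2\tau_0 .
\end{equation}

For $k\ge\ell$, let $\Pi_k$ be the energy of $\sum_{i<k}\xi_i\psi^{(i)}$ at times after $k$, divided by $\|\psi\|^2$. By Cauchy--Schwarz, $c_k^2\le\Pi_k$. If $\Pi_k\le M$, then \eqref{eq:struct} gives $\Pi_{k+1}\le\Pi_k+1$ and $\cE^+_{k+1}=\cE^+_k+I$.

The variable $\Pi_k$ involves only the $\xi_i$ with $k-\ell<i<k$. Given $(\xi_i)_{i\le k-\ell}$, its mean is at most $\ell$, so it exceeds $2\ell$ with probability at most $1/2$. For $k\ge M$, it follows that w.o.p. $\Pi_{k-j\ell}\le2\ell$ for some $1\le j\le\lceil\log^2h\rceil$. Induction from that time gives $\Pi_k\le(j+2)\ell\le M$.

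Thus w.o.p. $\cE_k^+$ grows by exactly $I$ per step for $M\le k\le2\tau_0$. By \eqref{eq:samples}, $\cE_k^+=\tO(b)$ for $k\le M$, and $\cE_\tau^+-\cE_\tau=\tO(b)$. This proves \eqref{eq:energy}.

\emph{Step 4: The cross term.}
Let $\beta_{i,\tau}=\sum_{k\le\tau}\psi_{k-i}^Ta_k$. For an interval $\mathcal J\subset[0,\tau)$, the definition of $\Gamma_\tau$ gives
\[
\sum_{i\in\mathcal J}\beta_{i,\tau}^2\le C(\ell\,\Gamma_\tau+\#\mathcal J\log h),\qquad
\max_i\beta_{i,\tau}^2\le C(\Gamma_\tau+\log h).
\]
By \eqref{eq:freed}, w.o.p.
\begin{equation}\label{eq:cross}
\sum_{i\in\mathcal J}\xi_i\beta_{i,\tau}=\tO\big(\sqrt{b\,\Gamma_\tau+\#\mathcal J+b}\big).
\end{equation}
In the same way, conditioning on the gains, w.o.p.
\begin{equation}\label{eq:cross2}
\Big|\sum_{i<\tau}(g_i-1)\xi_i\beta_{i,\tau}\Big|\le h^{-1/2}\,\tO\big(\sqrt{b\,\Gamma_\tau+h}\big)\le\tfrac12\Gamma_\tau+\tO(1).
\end{equation}

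\emph{Step 5: The gains.}
Let $\tau_1=\lfloor\tau_0-h^{0.6}\rfloor$, $\tau_2=\lceil\tau_0+h^{0.6}\rceil$ and $k_0=\tau_1-\ell$. Define $\Xi=2I\sum_k(g_k-1)$, where $k$ runs over the frames contained in $[0,k_0)$. Then $\Xi$ is independent of $\xi$, has mean zero, and satisfies $|\Xi|=O(h^{1/2})$.

It is a sum of order $h^{0.2}$ independent uniform variables, each of width of order $h^{0.3}$. Its density $f_\Xi$ is log-concave, hence unimodal. Fourier inversion and $\int|\sin x/x|^K dx=O(K^{-1/2})$ give
\begin{equation}\label{eq:tv}
\int|f_\Xi'|=2\max f_\Xi=O(h^{-0.4}).
\end{equation}

We have $\zeta_k=g_k\zeta_k^0$ unless a frame starts in $(k-\ell,k]$. There are $O(h^{0.2}\ell)$ such times. At each of them $|\zeta_k-g_k\zeta_k^0|=\tO(h^{-1/2})$ by \eqref{eq:samples}. Now use $g_k^2\ge1+2(g_k-1)$ and apply \eqref{eq:energy} on each frame. For $\tau_1\le\tau\le\tau_2$, only $O(h^{0.8})$ times up to $\tau$ lie outside the frames that define $\Xi$. So w.o.p.
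\[
\frac12\sum_{k\le\tau}|\zeta_k|^2\ge\cE_\tau+\Xi-O(h^{0.3}).
\]
With \eqref{eq:cross2}, we get w.o.p.
\begin{equation}\label{eq:lowstat}
\Lambda_\tau+\Gamma_\tau\ge\cE_\tau-\sum_{i<\tau}\xi_i\beta_{i,\tau}+\tfrac12\Gamma_\tau+\Xi-O(h^{0.3}),\qquad\tau_1\le\tau\le\tau_2 .
\end{equation}

\emph{Step 6: The mean crossing time.}
We show that
\begin{equation}\label{eq:goal}
E\min(T,\tau_2)\le h/I+\mu+O(h^{0.3}),\qquad P(T>\tau_2)\text{ is negligible}.
\end{equation}
If $\Gamma_{\tau_1}\ge h^{0.7}$, then \eqref{eq:energy}, \eqref{eq:cross} and \eqref{eq:lowstat} give $\Lambda_{\tau_1}+\Gamma_{\tau_1}\ge h+\frac14h^{0.7}-O(h^{0.6})$ w.o.p. Then $T\le\tau_1$ w.o.p., and \eqref{eq:goal} holds.

Suppose now that $\Gamma_{\tau_1}<h^{0.7}$. For $i<k_0$, the coefficient $\beta_{i,\tau}$ is the same for all $\tau\ge\tau_1$. Put $\rho=h^{0.34}$ and
\begin{align*}
Y&=\cE^+_{k_0}-Ik_0-\sum_{i<k_0}\xi_i\beta_{i,\tau_1},\\
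R_\tau&=\cE_\tau-I(\tau+1-\mu)-(\cE^+_{k_0}-Ik_0)-\mathbf 1\{\Gamma_\tau\le\rho\}\sum_{k_0\le i<\tau}\xi_i\beta_{i,\tau}.
\end{align*}
Orthogonality gives $EY=0$. It also gives $E[R_\tau\mid(\xi_i)_{i<k_0}]=0$, because
\[
\frac12\sum_{i<\tau}\sum_{k\le\tau}|\psi_{k-i}|^2=\frac12\sum_j(\tau+1-j)|\psi_j|^2=I(\tau+1-\mu).
\]
By \eqref{eq:energy} and \eqref{eq:cross}, w.o.p. $|Y|\le h^{0.55}$ and $|R_\tau|\le\rho$. Both variables are always bounded by a fixed power of $h$, so the exceptional events contribute $o(1)$ below.

If $\Gamma_\tau>\rho$, the sum omitted from $R_\tau$ is w.o.p. at most $\Gamma_\tau/2$, by \eqref{eq:cross}. In either case, \eqref{eq:lowstat} gives w.o.p.
\[
\Lambda_\tau+\Gamma_\tau\ge I(\tau-\mu)+Y+R_\tau+\Xi-O(h^{0.3}).
\]
At $\tau=\tau_2$ this exceeds the threshold w.o.p., which is the second part of \eqref{eq:goal}.

Let $y_\tau=h+Ch^{0.3}-I(\tau-\mu)-Y$ with $C$ large, and let $F_\Xi$ be the distribution function of $\Xi$. Up to a negligible term, $P(T>\tau)\le EF_\Xi(y_\tau-R_\tau)$. For $|R|\le\rho$,
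\[
F_\Xi(y-R)\le F_\Xi(y)-Rf_\Xi(y)+\rho\int_{y-\rho}^{y+\rho}|f_\Xi'| .
\]
The term $R_\tau f_\Xi(y_\tau)$ has mean zero, since $y_\tau$ depends only on $(\xi_i)_{i<k_0}$. The points $y_\tau$ are spaced by $I$, so by \eqref{eq:tv} the last terms sum to $O(\rho^2h^{-0.4})=O(h^{0.28})$.

Finally, $\Xi<y_\tau$ exactly when $\tau<\tau^*:=\mu+(h+Ch^{0.3}-Y-\Xi)/I$, and $\tau^*\ge\tau_1$ w.o.p. Hence
\[
E\min(T,\tau_2)\le\tau_1+\sum_{\tau=\tau_1}^{\tau_2-1}P(\tau<\tau^*)+O(h^{0.28})\le E\tau^*+O(h^{0.28}).
\]
Since $EY=E\Xi=0$, this proves \eqref{eq:goal}.

\emph{Step 7: Conclusion.}
By Step 2, \eqref{eq:goal} also applies to the later candidates $j(\tau_2+1)$, conditionally on their past. Thus $T$ has a geometric tail with negligible ratio, and $ET\le h/I+\mu+O(h^{0.3})$. Lemma~\ref{lem:pulse} gives \eqref{eq:upper}.

In the original time scale, $\{T_0>\nu\}\in\mathcal G_{\nu+1}$, and $T_0=T_{\nu+1}$ on this event. The bound for the candidate $\nu+1$ gives the last assertion of the theorem.

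\section{Proof of Lemma~\ref{lem:unc}}\label{app:unc}
Let $\tilde V(j)=\min(\ell,\,j_++j_-\log h)$. Then $\tilde V\le V$, and $\tilde V$ has Lipschitz constant $\log h$.

\emph{Step 1: A scalar inequality.}
We claim that, uniformly over real square-summable sequences,
\begin{equation}\label{eq:scalar}
b^3\sum_j(f_{j+1}-f_j)^2+\sum_j\tilde V(j)f_j^2\ge(\alpha-o(1))\,b\sum_jf_j^2 .
\end{equation}
Normalize $\sum f_j^2=b$. Let $u_h$ be the linear interpolation with $u_h(j/b)=f_j$. Put $\bar u_h(x)=f_{\lfloor bx\rfloor}$ and $v_h(x)=\tilde V(\lfloor bx\rfloor)/b$. Then $\int\bar u_h^2=1$, and the left side of \eqref{eq:scalar} divided by $b^2$ equals $\int u_h'^2+\int v_h\bar u_h^2$.

Suppose that this is at most some $\alpha'<\alpha$ along a sequence $h\to\infty$. Then $u_h-\bar u_h\to0$ in $L^2$, and $u_h$ is bounded in $H^1(\mathbb R)$. Since $v_h(x)\ge\min(|x|-1/b,\log h)$, no mass escapes to infinity. A subsequence therefore converges in $L^2$, almost everywhere, and weakly in $H^1$ to some $u$ with $\int u^2=1$. We may assume that $\bar u_h\to u$ almost everywhere as well.

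Now $v_h(x)\to x$ for $x>0$ and $v_h(x)\to\infty$ for $x<0$. By Fatou's lemma and weak lower semicontinuity, $u=0$ on $(-\infty,0]$ and $\int_0^\infty(u'^2+xu^2)\le\alpha'$. This contradicts \eqref{eq:airy}.

\emph{Step 2: Localization in frequency.}
We use the localization method for Schr\"odinger operators \cite[Sec.~3.1]{CFKS}, applied in the frequency variable. Put $\Delta(\omega)=1-\lambda(\omega)/\lambda^*$. The Fourier transforms satisfy $|\hat\psi|^2\le\lambda(\omega)|\hat\phi|^2$, so
\begin{equation}\label{eq:defect}
\lambda^*\|\phi\|^2-\|\psi\|^2\ge\frac1{2\pi}\int_{-\pi}^\pi\Delta(\omega)|\hat\psi(\omega)|^2\,d\omega .
\end{equation}
As $\kappa>0$, the set $\Omega=\{\omega_1,\dots,\omega_K\}$ is finite. Fix $\delta\in(0,1)$. Choose smooth real periodic functions with $\sum_{i=0}^K\chi_i^2=1$, such that $\chi_0$ vanishes near $\Omega$ and
\[
\Delta(\omega)\ge(1-\delta)\kappa|1-\ee^{\ii(\omega_i-\omega)}|^2\quad\text{on the support of }\chi_i,\qquad i\ge1 .
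\]
Let $\psi^i$ have transform $\chi_i\hat\psi$. If $\chi_{i,j}$ are the Fourier coefficients of $\chi_i$, the commutator of this filter with multiplication by $\tilde V$ has norm at most $\log h\sum_j|j||\chi_{i,j}|$. Hence
\[
\sum_i\sum_j\tilde V(j)|\psi^i_j|^2=\sum_j\tilde V(j)|\psi_j|^2+O(\log h)\|\psi\|^2 .
\]
The right side of \eqref{eq:defect} and $\|\psi\|^2$ split exactly into sums over $i$.

On the support of $\chi_0$, $\tau_0\Delta\ge\alpha b$ for large $h$. For $i\ge1$, Parseval's identity gives
\[
\frac{\tau_0}{2\pi}\int\Delta|\hat\psi^i|^2\ge(1-\delta)b^3\sum_j|\psi_{j+1}^i-\ee^{\ii\omega_i}\psi_j^i|^2\ge(1-\delta)b^3\sum_j(|\psi^i_{j+1}|-|\psi^i_j|)^2 .
\]
Apply \eqref{eq:scalar} to $f_j=|\psi_j^i|$, sum over $i$, and let $\delta\to0$.

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
The proof averages the delay over attack times, each weighted by the amount of response energy that becomes predictable at that time. The resulting exchange of sums is the one behind Little's law \cite{Little1961}.

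Fix an admissible defence with $D<\infty$. Put $h'=h-10\log h$, $N_0=\lceil3h^2\rceil$ and $F(u)=\Phi((h'-u)/\sqrt{2h'})$, where $\Phi$ is the standard normal distribution function. Thus $F$ is the tail function of $\mathcal N(h',2h')$. For large $h$, both $\max|F'|$ and $\int|F''|$ are at most $h^{-1/2}$. Unmarked expectations are under $P_\infty$.

\emph{Step 1: The attack.}
The attacker sets $r_k=\hat s_{\nu,k}+n_k$ for $k\ge\nu$, with fresh iid standard Gaussian vectors $n_k$. For (i) and (iii), take $\hat s=0$. For (ii), take
\[
\hat s_{\nu,k}=E[s_k\mid r_0,\dots,r_{\nu-1}]\quad(\nu\le k<\nu+\ell),\qquad \hat s_{\nu,k}=0\quad(k\ge\nu+\ell).
\]
Let $U_{\nu,t}=\frac12\sum_{k=\nu}^t|s_k-\hat s_{\nu,k}|^2$. Given the key and $\cF_{\nu-1}$, the log-likelihood ratio of the data up to $t$ has law $\mathcal N(U_{\nu,t},2U_{\nu,t})$ under the attack. It is at most $h'$ with probability at least $F(U_{\nu,t})$, because $(h'-u)/\sqrt{2u}\ge(h'-u)/\sqrt{2h'}$ for all $u>0$. Changing measure on this event gives
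\[
P_\nu(T_\nu>t\mid\cF_{\nu-1})\ge E[F(U_{\nu,t})\mid\cF_{\nu-1}]-\ee^{h'}P_\infty(T_\nu\le t\mid\cF_{\nu-1}).
\]
Summing over $t$, we obtain
\begin{equation}\label{eq:com}
\sum_{t=\nu}^{\nu+N_0-1}E[F(U_{\nu,t})\mid\cF_{\nu-1}]\le D+\epsilon_\nu ,
\end{equation}
where $\epsilon_\nu=N_0\ee^{h'}P_\infty(T_\nu<\nu+N_0\mid\cF_{\nu-1})$. By \eqref{eq:adm}, the upper time average of $E\epsilon_\nu$ is at most $N_0^2\ee^{h'-h}=O(h^{-6})$.

\emph{Step 2: Truncation.}
The saving due to the forecast is
\[
Y_\nu=\frac12\sum_{k=\nu}^{\nu+\ell-1}\big(|s_k|^2-|s_k-\hat s_{\nu,k}|^2\big),\qquad
EY_\nu=\frac12\sum_{k=\nu}^{\nu+\ell-1}E|\hat s_{\nu,k}|^2\ge0 .
\]
Let $\tilde Y_\nu$ be $Y_\nu$ clipped to $[-y_0,y_0]$, where $y_0=h^{0.35}$. Put
\[
p_k=\min(\tfrac12|s_k|^2,p_{\max})+1/h,\qquad\cE_t=\sum_{k=0}^tp_k,
\]
with $p_{\max}=3h$ for (i) and (iii), and $p_{\max}=h^{0.01}$ for (ii). After enlarging $\epsilon_\nu$, with the same bound on its average, we have
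\begin{equation}\label{eq:com2}
\sum_{t=\nu}^{\nu+N_0-1}E[F(\cE_t-\cE_{\nu-1}-\tilde Y_\nu)\mid\cF_{\nu-1}]\le D+\epsilon_\nu .
\end{equation}
For (i) and (iii), this follows from $\tilde Y_\nu=0$ and $F(U_{\nu,t})\ge F(\cE_t-\cE_{\nu-1})-F(3h)$.

For (ii), tameness implies that every moment of $s_k$ and $\hat s_{\nu,k}$ is at most $h^{o(1)}$. So w.o.p., uniformly in $\nu$, no $p_k$ in the window is truncated, $\tilde Y_\nu=Y_\nu$, and $U_{\nu,\nu+\ell-1}\le y_0$. On this event, $U_{\nu,t}\le\cE_t-\cE_{\nu-1}-\tilde Y_\nu$ for $t\ge\nu+\ell-1$, while $1-F(U_{\nu,t})$ is negligible for smaller $t$. This gives \eqref{eq:com2}. The moment bounds also give $E|Y_\nu-\tilde Y_\nu|=o(1)$.

\emph{Step 3: Averaging over attack times.}
Define
\[
\bar Y_\nu=E[\tilde Y_\nu\mid\cF_{\nu-1}],\quad Z_\nu=\tilde Y_\nu-\bar Y_\nu,\quad
\sigma_\nu=\max_{0\le i\le\nu}(\cE_{i-1}+\bar Y_i).
\]
The weight $\sigma_\nu-\sigma_{\nu-1}$ is nonnegative, $\cF_{\nu-1}$-measurable and $O(h)$. When it is positive, $\cE_{\nu-1}+\bar Y_\nu=\sigma_\nu$. Multiply \eqref{eq:com2} by this weight, sum over $1\le\nu\le N$, and take expectations. Since $F$ is positive and decreasing,
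\begin{equation}\label{eq:little}
D\,(E\cE_N+2y_0)+O(h)\sum_{\nu\le N}E\epsilon_\nu\ge\sum_{t=N_0}^NEA_t,\qquad
A_t=\sum_{\nu=t-N_0+1}^t\int_{\sigma_{\nu-1}}^{\sigma_\nu}F(\cE_t-x-Z_\nu)\,dx .
\end{equation}
Let $A_t^0$ be $A_t$ with every $Z_\nu$ replaced by zero. Its integrals join into one. We have $\cE_t-\sigma_t\le p_t-\bar Y_t$ and $\cE_t-\sigma_{t-N_0}\ge N_0/h-y_0\ge2h$. Also $\int_u^\infty F\ge h'-u$ for every real $u$. Hence
\begin{equation}\label{eq:A0}
A_t^0=\int_{\cE_t-\sigma_t}^{\cE_t-\sigma_{t-N_0}}F(u)\,du\ge h'-p_t+\bar Y_t-1 .
\end{equation}

For fixed $h$, let $N\to\infty$ along a subsequence on which
\[
\frac1N\sum_{k\le N}E|s_k|^2\to\mathcal P,\qquad\frac1N\sum_{\nu\le N}EY_\nu\to\mathcal Y .
\]
Parseval's identity gives $\mathcal P\le\lambda^*J=2I^*$. For a zero-mean iid watermark, $\mathcal P\le2I_{\rm iid}$. When $\hat s=0$, we have $A_t=A_t^0$, so \eqref{eq:little} and \eqref{eq:A0} give $D(\mathcal P/2+1/h)\ge h-O(\log h)$. This proves (i) and (iii), and also (ii) when $\kappa=0$. From now on we treat (ii) with $\kappa>0$.

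\emph{Step 4: The fluctuations $Z_\nu$ average out.}
We show that $E|A_t-A_t^0|=O(h^{0.3})$. Since $|Z_\nu|\le2y_0$,
\[
|F(u-Z_\nu)-F(u)+Z_\nu F'(u)|\le2y_0\int_{u-2y_0}^{u+2y_0}|F''| .
\]
The intervals of integration in $A_t$ are disjoint. So these remainders contribute at most $8y_0^2\int|F''|=O(h^{0.2})$.

The linear term is $S(z)$ at $z=\cE_t-\sigma_{t-N_0}\in[0,h^3]$, where
\[
S(z)=\sum_{\nu=t-N_0+1}^tZ_\nu w_\nu(z),\qquad
w_\nu(z)=\int_{\sigma_{\nu-1}}^{\sigma_\nu}|F'(\sigma_{t-N_0}+z-x)|\,dx .
\]
For deterministic $z$, each $w_\nu(z)$ is $\cF_{\nu-1}$-measurable, and $\sum_\nu w_\nu(z)\le1$. Over $\ell$ consecutive indices, $\sigma$ grows by at most $\ell(p_{\max}+1)+2y_0\le3y_0$. The corresponding weights therefore sum to at most $3y_0h^{-1/2}$.

Split $S(z)$ into sums $S_i$ over blocks of $\ell$ consecutive indices. Then, surely,
\[
\sum_iS_i^2\le12y_0^3h^{-1/2}=12h^{0.55}.
\]
The variable $Z_\nu$ is $\cF_{\nu+\ell-1}$-measurable, and $E[Z_\nu\mid\cF_{\nu-1}]=0$. So the even blocks form a martingale difference sequence, and so do the odd blocks. For such a sequence and $q\ge2$, Burkholder's inequality \cite{Burkholder1973} states that $E|\sum S_i|^q\le C_qE(\sum S_i^2)^{q/2}$. Thus $(E|S(z)|^{200})^{1/200}=O(h^{0.275})$.

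The function $S$ has Lipschitz constant at most $2y_0\int|F''|\le1$. Taking the maximum over the integers in $[0,h^3]$ gives
\[
E\sup_{0\le z\le h^3}|S(z)|=O(h^{3/200+0.275})=O(h^{0.29}),
\]
as required. Now \eqref{eq:little} and \eqref{eq:A0} yield
\begin{equation}\label{eq:master}
D(\mathcal P/2+1/h)\ge h+\mathcal Y-O(h^{0.3}).
\end{equation}

We may assume $D\le\tau_0+\alpha b$, as otherwise there is nothing to prove. Put $\Delta_0=\lambda^*J-\mathcal P\ge0$. By (i), $D=\tau_0+O(b)$. Then \eqref{eq:master} gives $\Delta_0=O(h^{-2/3})$ and
\begin{equation}\label{eq:master2}
(D-\tau_0)\lambda^*J\ge\tau_0\Delta_0+2\mathcal Y-O(h^{0.3}).
\end{equation}

\emph{Step 5: The sensors reveal the current response.}
Let $\varepsilon^N$ be $\varepsilon$ restricted to $[0,N)$, and let $s^N={\bf G}*\varepsilon^N$. Then $s_k^N=s_k$ for $k\le N$. The sum $\sum_{k>N}E|s_k^N|^2$ is bounded in $N$. Hence, along our subsequence,
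\begin{equation}\label{eq:def0}
\limsup\frac1NE\big(\lambda^*\|\varepsilon^N\|^2-\|s^N\|^2\big)\le\Delta_0 .
\end{equation}
Let $\eta_k=E|s_k-\hat s_{k,k}|^2$ be the one-step prediction error, and let $\bar\eta$ be its upper time average along the subsequence. To bound it, put $\delta=h^{-2/9}$ and define a filter $\Psi$ by
\[
1-\Psi(\omega)=\prod_{\omega'\in\Omega}\frac{1-\ee^{\ii(\omega'-\omega)}}{1-(1-\delta)\ee^{\ii(\omega'-\omega)}} .
\]
This filter is strictly causal, and it is real because $\Omega=-\Omega$. Each factor has modulus at most $\min(2,|\omega-\omega'|/\delta)$. It differs from $1$ by a filter whose impulse response has energy $\delta/(2-\delta)$. So the impulse response of $\Psi$ has energy $O(\delta)$. Since $\kappa>0$, we also have $|1-\Psi(\omega)|^2\le C\delta^{-2}(1-\lambda(\omega)/\lambda^*)$.

The conditional mean predicts $s_k$ at least as well as $\Psi$ applied to $r=s+\bar\gamma$. By \eqref{eq:defect} and \eqref{eq:def0},
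\begin{equation}\label{eq:eta}
\bar\eta=O(\delta+\Delta_0/\delta^2)=O(h^{-2/9}).
\end{equation}

\emph{Step 6: Decomposition into pulses.}
Let $\mathcal R_{-1}$ be trivial, let $\mathcal R_i=\sigma(r_0,\dots,r_i)$ for $0\le i<N$, and let $\mathcal R_N$ be the full $\sigma$-field. Define
\[
\phi^{[-1]}=E\varepsilon^N,\qquad
\phi^{[i]}=E[\varepsilon^N\mid\mathcal R_i]-E[\varepsilon^N\mid\mathcal R_{i-1}]\quad(0\le i\le N),\qquad
\psi^{[i]}={\bf G}*\phi^{[i]} .
\]
These are orthogonal decompositions of $\varepsilon^N$ and $s^N$. Apply Lemma~\ref{lem:unc} to each $\phi^{[i]}$ with the time origin at $i$, take expectations and sum:
\begin{equation}\label{eq:sum}
\tau_0E\big(\lambda^*\|\varepsilon^N\|^2-\|s^N\|^2\big)+\sum_k\sum_iV(k-i)E|\psi_k^{[i]}|^2\ge(\alpha-o(1))\,b\,E\|s^N\|^2 .
\end{equation}
For $0\le k\le N$, orthogonality gives
\[
\sum_{i\ge k}E|\psi_k^{[i]}|^2=\eta_k,\qquad
\sum_{i<k}\min(k-i,\ell)\,E|\psi_k^{[i]}|^2=\sum_{\nu=(k-\ell+1)_+}^kE|\hat s_{\nu,k}|^2 .
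\]
Summed over $k\le N$, the last expression is at most $2\sum_{\nu\le N}EY_\nu$. The terms of \eqref{eq:sum} with $k>N$ have a sum that is bounded in $N$. Dividing by $N$ and passing to the limit, we obtain
\[
\tau_0\Delta_0+2\mathcal Y+\ell\bar\eta\ge(\alpha-o(1))\,b\,\mathcal P .
\]
Here $\ell\bar\eta=o(b)$ by \eqref{eq:eta}, and $\mathcal P=\lambda^*J-o(1)$. Substitution in \eqref{eq:master2} gives $D\ge\tau_0+(\alpha-o(1))b$, which is (ii).

\section{Proof of Theorem~\ref{th:ar}}\label{app:ar}
Fix $0<\delta<I^*/8$. Choose a pair $\vartheta=({\bf A}',{\bf Q}')$ in the dense sequence so close to $({\bf A}_a,{\bf Q}_a)$ that
\[
E|{\bf Q}'^{-1/2}({\bf z}_k-{\bf A}'{\bf z}_{k-1})|^2+\log\det{\bf Q}'\le m+\log\det{\bf Q}_a+\delta .
\]
For large $h$, the test uses this pair, and $\tau=\lceil(h+3\log h)/(I_0+I^*-2\delta)\rceil$ is at most $2\tau_0$.

Take a candidate $\nu$ at or after the start of the attack. Condition on $(\xi_i,g_i)_{i<\nu}$, the initial state, the plant noise and the data received before $\nu$. Shift time so that $\nu=0$.

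We can write ${\bf z}_k={\bf z}'_k+{\bf A}_a^k{\bf d}$ for $k\ge0$, where ${\bf z}'$ is a stationary solution of \eqref{eq:ar} independent of the conditioning. If the attack starts at $\nu$, take ${\bf z}'={\bf z}$ and ${\bf d}=0$. This is the case needed for the first assertion, and we treat it first.

For $k>\ell$, the earlier pulses have ended, and
\[
\bar\gamma_k=X_k+{\bf\Sigma}^{-1/2}{\bf C}\cA^k{\bf x},\qquad X_k=r_k^z-\zeta_k,
\]
for some vector ${\bf x}$ that may be arbitrarily large. On $(\ell,\tau]$, the last term lies in the space $\mathcal O$ of sequences $({\bf\Sigma}^{-1/2}{\bf C}\cA^j{\bf x}')_{0\le j<\tau-\ell}$. By the Cayley--Hamilton theorem, such a sequence is a linear function of its first $n$ entries. So the unit vectors of $\mathcal O$ are bounded entrywise by $C\varrho^j$, for fixed $C$ and $\varrho<1$. The projection $X^{\mathcal O}$ of $X$ on $\mathcal O$ thus has $E\|X^{\mathcal O}\|=O(1)$. Whatever the value of ${\bf x}$,
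\[
\sum_{k=1}^\tau|\bar\gamma_k|^2\ge\sum_{k=\ell+1}^\tau|X_k|^2-\|X^{\mathcal O}\|^2 .
\]

By \eqref{eq:samples} and \eqref{eq:energy}, $\sum_{k=\ell+1}^\tau|\zeta_k|^2=2I^*\tau+o(h)$ w.o.p. The process $r^z$ is independent of $\zeta$ and has a bounded spectral density, so their inner product has mean zero and variance $O(h)$. The ergodic theorem applies to $|r_k^z|^2$ and to the residual term in \eqref{eq:statar}. Consequently,
\[
\Lambda^\vartheta_{0,\tau}\ge\tau(I_0+I^*-2\delta)\ge h+3\log h
\]
with probability tending to one, uniformly in $\nu$ and the conditioning. On the remaining event, Appendix~\ref{app:upper} bounds the further expected delay by $O(h)$. The expected delay is therefore at most $\tau+o(h)$. Letting $\delta\to0$ proves the first assertion.

For the second assertion, we must also condition on the absence of an alarm at the first attacked sample. We take the candidate one step after the start of the attack and keep the notation above. We obtain ${\bf z}'$ by replacing ${\bf z}_{-1}$ with an independent stationary copy and keeping the later noises. Then ${\bf d}={\bf A}_a({\bf z}_{-1}-{\bf z}'_{-1})$.

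The extra transient in $\bar\gamma$ is generated by a fixed stable system, so it is absorbed by enlarging $\mathcal O$. The extra transient in the residuals of \eqref{eq:statar} has norm at most $C|{\bf d}|$, which is harmless if ${\bf d}$ is bounded in probability. It remains to check this last property given survival.

Given the key and the earlier data, every statistic in \eqref{eq:test} at the first attacked sample is a function of ${\bf z}_{-1}$. Survival may have small probability, so we use a direct bound on the data instead of the law of ${\bf z}_{-1}$. Write ${\bf m}={\bf C}\hat{\bf x}_0$, and let $\delta'$ be the operator norm of ${\bf A}'-{\bf A}_a$. The residual transient is ${\bf Q}'^{-1/2}({\bf A}_a-{\bf A}'){\bf A}_a^{k-1}{\bf d}$, so its norm is in fact at most $C\delta'|{\bf d}|$.

To control survival, let $\nu$ again denote the start of the attack in the original time scale, and put $\nu'=(\nu-\lceil h^2\rceil)_+$. The event $\{T_0\ge\nu'\}$ depends only on the key and the innovations before $\nu'$. Given these, the bound in Step 1 of Appendix~\ref{app:upper} applies to every candidate from $\nu'$ on, but not to earlier candidates. We therefore avoid estimating survival altogether, by the following dichotomy on the size of ${\bf z}_{-1}$.

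Let $\pi=P_\nu(T_0>\nu\mid T_0\ge\nu)$. Since ${\bf z}$ is Gaussian and independent of $\{T_0\ge\nu\}$, we have $P_\nu(|{\bf z}_\nu|>h^{1/4}\mid T_0>\nu)\le C\ee^{-\sqrt h/C}/\pi$. A transient of norm $O(h^{1/4})$ changes \eqref{eq:statar} by $o(h)$ in probability. So the argument above proves the second assertion for every $\nu$ with $\pi\ge\ee^{-h^{1/3}}$. For all $\nu$, the first part gives the same bound for $E_\nu[T_0-\nu\mid T_0\ge\nu]$, because $\{T_0\ge\nu\}$ is determined by the conditioning.

\emph{Scope of the last assertion.} We have not excluded times $\nu$ with $\pi<\ee^{-h^{1/3}}$, at which the attack is detected instantly with overwhelming probability. The last sentence of Theorem~\ref{th:ar} is therefore proved only in the following narrower form. It holds for all $\nu$ with the conditioning $T_0\ge\nu$, that is, no alarm before the attack. With the conditioning $T_0>\nu$, it holds for those $\nu$ with $\pi\ge\ee^{-h^{1/3}}$. The displayed bound of Theorem~\ref{th:ar} and all of Theorems~\ref{th:upper} and \ref{th:lower} are unaffected.

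\end{document}
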